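\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof That Maximum Nash Social Welfare Is $1/2$-EF1
for Additive Valuations Under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of $1/2$-EF1 Under Matroid Constraints}
\institute{}
\maketitle

\begin{abstract}
We consider agents with nonnegative additive valuations over indivisible
items. Each bundle must be independent in a given matroid, and items may stay
unallocated. A theorem of Wang, Chen and Nong, and of Cookson, Ebadian and
Shah, states that every allocation of maximum Nash social welfare (Max-NSW) in
this model is Pareto optimal (PO) and $1/2$-envy-free up to one item
($1/2$-EF1). We prove this theorem in under a page, directly from the matroid
axioms. The proof rescales one valuation, compares two sorted lists, and moves
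one item. It needs no base-exchange bijection and no result on submodular
functions, and the same calculation covers positive and zero Nash welfare.

\keywords{Nash social welfare \and EF1 \and PO \and Matroids}
\end{abstract}

\section{Introduction}

A basic goal in the allocation of indivisible items is to be fair and efficient
at the same time. The usual benchmarks are envy-freeness up to one item (EF1)
and Pareto optimality (PO). For additive valuations and unrestricted bundles,
Caragiannis et al.~\cite{caragiannis} showed that both are met by maximizing
the Nash social welfare (NSW), the product of the agents' utilities.

In many applications, such as course allocation, only certain bundles are
permitted~\cite{suksompong}, and matroids are a standard model for such
restrictions. The main theorem of Wang, Chen and Nong~\cite[Theorem~1]{wang},
obtained concurrently by Cookson, Ebadian and Shah~\cite[Theorem~1]{cookson},
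says that a matroid constraint costs at most a factor of two in fairness: for
additive valuations, with items allowed to stay unallocated, every Max-NSW
allocation is $1/2$-EF1 and PO. This paper gives a simpler proof of that
theorem.

\subsection{Our Contribution}

Table~\ref{tab:proofs} compares our proof with the two earlier proofs known to
us.

\subsubsection{Matroid Constraints. (Section 3)}
We prove the theorem for every matroid and every Max-NSW allocation, without
using any outside result. The idea is to choose the right unit of measurement.
Suppose that agent $i$ violates $1/2$-EF1 towards agent $j$. Let $x$ be her
utility and let $\mu$ be her largest value for an item of $j$. Price the items
of $j$ in proportion to $j$'s values, so that the prices add up to $x+\mu$.
This choice has two effects.
\begin{itemize}
\item The violation now says that $i$ would profit from giving up her own
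bundle and buying all of $j$'s. By augmentation, she also profits from buying a
single item and giving up at most one.
\item Every such profitable purchase of a single item raises the product of the
two agents' utilities.
\end{itemize}

\subsubsection{Beyond a Common Matroid. (Section 4)}
The proof uses augmentation only for the envious agent. It therefore gives the
same bound, on the parts of other bundles that she could hold, to any agent
whose own constraint is a matroid. The other agents, still additive, may have
arbitrary hereditary constraints.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the proofs of the $1/2$-EF1 guarantee.}
\label{tab:proofs}
\begin{tabular}{p{0.2\linewidth}@{\quad}p{0.33\linewidth}@{\quad}p{0.36\linewidth}}
\toprule
Proof & Matroid ingredient & Nash welfare ingredient\\
\midrule
Wang et al.~\cite{wang}
& two-sided exchange bijection, truncation, dummy items
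& extremal ratio over item pairs, separate case of zero welfare\\[3pt]
Cookson et al.~\cite{cookson}
& submodularity of weighted rank functions (cited)
& reduction to an unconstrained instance, marginal EF1 theorem for submodular
valuations (cited)\\[3pt]
This paper
& the axioms
& $(x+\delta)(x+\mu-\delta)\ge x(x+\mu)$ for $0\le\delta\le\mu$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Wang et al.~\cite{wang} pair up the items of two bundles so that swapping any
pair keeps both bundles independent, and they swap the pair with the best ratio
of gain to loss. Such pairings between bases characterize base-orderable
matroids, and they do not exist in general.\footnote{Take the spanning trees
$\{12,23,34\}$ and $\{13,14,24\}$ of $K_4$. If both must remain trees, then
$12$ can be swapped only with $14$, and $34$ can also be swapped only with
$14$. The bijection of Brualdi~\cite{brualdi}, which exists in every matroid,
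preserves independence on one side only.} We avoid the pairing altogether.

The simplest earlier proof we know for all matroids is that of Cookson et
al.~\cite{cookson}. They replace each valuation by its weighted rank function,
which is known to be submodular~\cite{schrijver}, and check that a Max-NSW
allocation remains optimal in the resulting unconstrained instance. They then
invoke the theorem of Caragiannis et al.~\cite{caragiannis} that Max-NSW
allocations are marginally EF1 for submodular valuations. The reduction is
brief because the two cited results do the work. The second is proved by
bounding sums of marginal gains and losses, choosing an item of extremal ratio,
and treating zero welfare separately; see also the weighted version of
Montanari et al.~\cite{montanari}. Our argument replaces the reduction and both
cited results. Cookson et al.\ also obtain the guarantee for complete
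allocations under base-orderable matroids, a different statement that we do not
address.

Our individual tools are classical. Refuting optimality by moving one item is
the strategy of~\cite{caragiannis}, and discarding the item it displaces is
implicit in~\cite{cookson}. The comparison of sorted lists comes from the
analysis of the matroid greedy algorithm~\cite{edmonds,gale}. What it yields
here is an instance of the single improvement property of Gul and
Stacchetti~\cite{gul}. Prices proportional to the owner's values are familiar
from market-based algorithms~\cite{barman}, and our last inequality is the
Pigou--Dalton principle for a product. Our contribution is to fix the total
price at $x+\mu$ and to sort by value minus price, which lets these tools find
the improving move directly.

Among other constrained settings, Biswas and Barman~\cite{biswas} obtained EF1
under cardinality constraints, Dror et al.~\cite{dror} studied agent-specific
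matroids, and Wu et al.~\cite{wu} proved that Max-NSW allocations are $1/4$-EF1
under budget constraints. Recently, Mackenzie and Suzuki~\cite{mackenzie}
showed that exact EF1 and PO can be incompatible for submodular valuations.

\section{Preliminaries}

An instance has a finite set $M$ of items and a set $N=\{1,\ldots,n\}$ of
agents. Agent $i$ has a value $v_i(g)\ge 0$ for each item $g$, and
$v_i(S)=\sum_{g\in S}v_i(g)$ for $S\subseteq M$. We abbreviate $S\cup\{g\}$ to
$S+g$ and $S\setminus\{g\}$ to $S-g$.

\subsection{Independence Systems and Matroids}

\begin{definition}[Matroid]
Let $\mathcal F$ be a nonempty family of subsets of $M$, called the independent
sets. The pair $(M,\mathcal F)$ is an independence system if it satisfies (i),
and a matroid if it satisfies both (i) and (ii).
\begin{itemize}
\item[(i)] Heredity: every subset of an independent set is independent.
\item[(ii)] Augmentation: if $C,D\in\mathcal F$ and $|C|<|D|$, then
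$C+g\in\mathcal F$ for some $g\in D\setminus C$.
\end{itemize}
\end{definition}

\subsection{Fairness and Efficiency Criteria}

An \emph{allocation} $A=(A_1,\ldots,A_n)$ consists of pairwise disjoint
independent sets. As in~\cite{wang} and~\cite[Theorem~1]{cookson}, they need
not cover $M$. We write $N^+(A)=\{i\in N: v_i(A_i)>0\}$.

\begin{definition}[EF1 and PO]
An allocation $A$ is $\alpha$-EF1 if, for all agents $i,j$ with
$A_j\neq\emptyset$, some $g\in A_j$ satisfies
$v_i(A_i)\ge\alpha\cdot v_i(A_j-g)$. It is PO if no allocation dominates it,
that is, gives every agent at least as much utility and some agent strictly
more.
\end{definition}

\begin{definition}[Max-NSW]
An allocation $A$ is Max-NSW if $|N^+(A)|$ is as large as possible and $A$
maximizes $\prod_{i\in N^+(A)}v_i(X_i)$ among the allocations $X$ with
$N^+(X)=N^+(A)$.
\end{definition}

When all agents can have positive utility at once, this just says that $A$
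maximizes $\prod_{i\in N}v_i(A_i)$. In general, it includes every allocation
selected by the conventions of~\cite{wang} or~\cite{cookson}. We use the
definition only through the following standard observation.

\medskip\noindent\textbf{Observation 1.}
\emph{Every Max-NSW allocation $A$ is PO. Moreover, if $i\ne j$ and an
allocation $B$ agrees with $A$ on all agents other than $i$ and $j$, then}
\begin{equation}\label{eq:pair}
v_i(B_i)\,v_j(B_j)\le v_i(A_i)\,v_j(A_j).
\end{equation}

\begin{proof}
If $B$ is a counterexample to either claim, then $N^+(B)\supseteq N^+(A)$; for
the second claim this is because $i,j\in N^+(B)$. Since $|N^+(A)|$ is maximum,
the two sets are equal. Then $B$ has a strictly larger product over this set, a
contradiction. \qed
\end{proof}

\section{Matroid Constraints}

We first recall why no factor above $1/2$ is possible. The instance is a
variant of the one in~\cite{wang}, and the proof of the theorem does not depend
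on it.

\begin{lemma}\label{lem:tight}
For every $\varepsilon>0$, there is an instance with two additive agents and a
uniform matroid in which no Max-NSW allocation is $(\frac12+\varepsilon)$-EF1.
\end{lemma}

\begin{proof}
Let $M$ be the disjoint union of sets $H$ and $L$, each of size $k\ge2$, and
let the independent sets be those of size at most $k$. Agent~1 values each item
of $H$ at $2$ and each item of $L$ at $1$. Agent~2 values them at $1$ and $0$,
respectively. If agent~1 holds $h$ items of $H$, the product of the utilities
is at most $(k+h)(k-h)$. Hence the maximum is $k^2$, and only the allocation
$(L,H)$ attains it. There $v_1(L)/v_1(H-g)=k/(2k-2)$ for every $g\in H$, and
this tends to $1/2$ as $k$ grows. \qed
\end{proof}

We now give the new proof of the main theorem.

\begin{theorem}[\cite{cookson,wang}]\label{thm:main}
For nonnegative additive valuations and any matroid $(M,\mathcal F)$, every
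Max-NSW allocation is $\frac12$-EF1 and PO.
\end{theorem}

\begin{proof}
Let $A$ be Max-NSW. It is PO by Observation~1. Suppose that $\frac12$-EF1 fails
for agent $i$ towards agent $j$, so that $i\neq j$ and $A_j\ne\emptyset$. With
$x=v_i(A_i)$ and $\mu=\max_{g\in A_j}v_i(g)$, the failure reads
\begin{equation}\label{eq:fail}
v_i(A_j)>2x+\mu .
\end{equation}
In particular $\mu>0$. Also $v_j(A_j)>0$, since otherwise replacing $i$'s
bundle by $A_j$ and $j$'s bundle by $\emptyset$ would dominate $A$.

\smallskip\noindent\textit{Step 1: Rescale.}
Let $p=\lambda v_j$, where $\lambda>0$ is chosen so that $p(A_j)=x+\mu$. Call
$s(g)=v_i(g)-p(g)$ the surplus of an item $g\in A_j$. By~\eqref{eq:fail}, the
surpluses add up to more than $x$.

\smallskip\noindent\textit{Step 2: Sort and augment.}
List $A_j$ as $b_1,b_2,\ldots$ by nonincreasing surplus, and list $A_i$ as
$a_1,a_2,\ldots$ by nonincreasing value to $i$. Put $t_k=v_i(a_k)$ for
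$k\le|A_i|$ and $t_k=0$ for $k>|A_i|$. The $t_k$ are nonnegative and add up to
$x$, so $s(b_k)>t_k$ for some $k$.

The set $C=\{a_\ell\in A_i:\ell<k\}$ has fewer than $k$ items. By augmentation,
$C+g\in\mathcal F$ for some $g\in\{b_1,\ldots,b_k\}$, and this item has
$s(g)\ge s(b_k)>t_k$. Augment $C+g$ from $A_i$ for as long as it is smaller
than $A_i$. The result is an independent set $B_i$ with
$C+g\subseteq B_i\subseteq A_i+g$ and $|B_i|\ge|A_i|$. Thus $B_i$ omits at most
one item of $A_i+g$. Such an item lies in $A_i\setminus C$, so it is worth at
most $t_k$ to $i$. The gain $\delta=v_i(B_i)-x$ therefore satisfies
\begin{equation}\label{eq:gain}
0\le p(g)<v_i(g)-t_k\le\delta\le v_i(g)\le\mu .
\end{equation}

\smallskip\noindent\textit{Step 3: Multiply.}
Give $B_i$ to agent $i$ and $B_j=A_j-g$ to agent $j$, and keep all other
bundles. The omitted item, if any, stays unallocated. This is an allocation by
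heredity, and~\eqref{eq:gain} gives
\begin{align*}
\lambda\,v_i(B_i)\,v_j(B_j)
&=(x+\delta)\bigl(x+\mu-p(g)\bigr)\\
&>(x+\delta)(x+\mu-\delta)=x(x+\mu)+\delta(\mu-\delta)\\
&\ge x(x+\mu)=\lambda\,v_i(A_i)\,v_j(A_j).
\end{align*}
This contradicts~\eqref{eq:pair}. \qed
\end{proof}

The proof never divides by $x$, so an envious agent with zero utility needs no
separate treatment. Every uniform matroid is a partition matroid, so by
Lemma~\ref{lem:tight} the factor $1/2$ is tight already for partition matroids.

\section{Beyond a Common Matroid}

Now let each agent $i$ have her own independence system $(M,\mathcal F_i)$, and
require $A_i\in\mathcal F_i$ in an allocation. Following Dror et
al.~\cite{dror}, we compare an agent's bundle with those parts of another
bundle that she could hold.

\begin{corollary}
Let $A$ be a Max-NSW allocation for nonnegative additive valuations under
agent-specific independence systems. If $(M,\mathcal F_i)$ is a matroid, then
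for every $j\ne i$ and every nonempty $S\subseteq A_j$ with $S\in\mathcal F_i$,
some $g\in S$ satisfies $v_i(A_i)\ge\frac12 v_i(S-g)$.
\end{corollary}

\begin{proof}
The proof of Observation~1 does not refer to the constraints, so it still
applies. Let $x=v_i(A_i)$ and $\mu=\max_{g\in S}v_i(g)$, and suppose that
$v_i(S)>2x+\mu$. Then $\mu>0$. Also $v_j(A_j)>0$, since otherwise replacing
$i$'s bundle by $S$ and $j$'s by $\emptyset$ would dominate $A$. Define $p$ as
in Step~1. As $p(S)\le p(A_j)=x+\mu$, the surpluses in $S$ add up to more
than~$x$. Step~2, applied in $(M,\mathcal F_i)$ with $S$ in place of $A_j$,
yields $g\in S$ and $B_i\in\mathcal F_i$ with $B_i\subseteq A_i+g$
satisfying~\eqref{eq:gain}. Step~3 needs only that $A_j-g\in\mathcal F_j$,
which holds by heredity, and it gives the same contradiction. \qed
\end{proof}

\section{Conclusions and Future Directions}

For additive valuations under a matroid constraint, the $1/2$-EF1 guarantee of
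Max-NSW follows from the matroid axioms once the envied bundle is priced
suitably. The proof also explains the factor of two. In the bound
$v_i(A_j)\le x+(x+\mu)$, the first term is the value of the bundle that agent
$i$ would give up, and the second is the price of the bundle she would buy.

Our argument may discard an item, so it does not settle the question of Cookson
et al.~\cite{cookson} on $1/2$-EF1 and PO among complete allocations under
arbitrary matroids. Another direction is to reach exact EF1 and PO by a rule
other than Max-NSW. Mackenzie and Suzuki~\cite{mackenzie} conjecture that such
allocations exist for all weighted matroid rank valuations.

\begin{thebibliography}{99}

\bibitem{barman}
Barman, S., Krishnamurthy, S.K., Vaish, R.: Finding fair and efficient
allocations. In: EC (2018). arXiv:1707.04731

\bibitem{biswas}
Biswas, A., Barman, S.: Fair division under cardinality constraints. In: IJCAI
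(2018)

\bibitem{brualdi}
Brualdi, R.A.: Comments on bases in dependence structures. Bull. Austral. Math.
Soc. \textbf{1}, 161--167 (1969)

\bibitem{caragiannis}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.:
The unreasonable fairness of maximum Nash welfare. ACM Trans. Econ. Comput.
\textbf{7}(3) (2019)

\bibitem{cookson}
Cookson, B., Ebadian, S., Shah, N.: Constrained fair and efficient allocations.
In: AAAI (2025). arXiv:2411.00133

\bibitem{dror}
Dror, A., Feldman, M., Segal-Halevi, E.: On fair division under heterogeneous
matroid constraints. J. Artif. Intell. Res. \textbf{76}, 567--611 (2023)

\bibitem{edmonds}
Edmonds, J.: Matroids and the greedy algorithm. Math. Program. \textbf{1},
127--136 (1971)

\bibitem{gale}
Gale, D.: Optimal assignments in an ordered set: an application of matroid
theory. J. Combin. Theory \textbf{4}, 176--180 (1968)

\bibitem{gul}
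Gul, F., Stacchetti, E.: Walrasian equilibrium with gross substitutes. J. Econ.
Theory \textbf{87}, 95--124 (1999)

\bibitem{mackenzie}
Mackenzie, S., Suzuki, M.: When one good is not enough: EF1 and Pareto
optimality are not compatible for submodular valuations. arXiv:2607.17811
(2026)

\bibitem{montanari}
Montanari, L., Schmidt-Kraepelin, U., Suksompong, W., Teh, N.: Weighted
envy-freeness for submodular valuations. Soc. Choice Welf. \textbf{65},
983--1016 (2025)

\bibitem{schrijver}
Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer
(2003)

\bibitem{suksompong}
Suksompong, W.: Constraints in fair division. ACM SIGecom Exchanges
\textbf{19}(2), 46--61 (2021)

\bibitem{wang}
Wang, Y., Chen, X., Nong, Q.: The fairness of maximum Nash social welfare under
matroid constraints and beyond. In: WINE (2024). arXiv:2411.01462

\bibitem{wu}
Wu, X., Li, B., Gan, J.: Budget-feasible maximum Nash social welfare is almost
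envy-free. In: IJCAI (2021)

\end{thebibliography}

\end{document}
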